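# UNLABELED SUBJECTS CAN REVEAL UNKNOWN MANY-TO-ONE OPERATORS IN EEG TRANSFER

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of attribution ambiguity in electroencephalography (EEG) gives the learner an Oracle for the operators that map latent activity to the scalp. We ask what this Oracle is worth. In our model, subjects share one unknown law of a label and a $p$-dimensional latent vector, whose coordinates may be dependent. Each subject has its own unknown $d\times p$ operator and its own unknown Gaussian background.

Suppose that $d\ge2$, and that the higher latent cumulants are generic or locally identify operators with $d-1$ rows. We prove that, for almost all operators, the unlabeled laws of an explicit finite number of subjects determine every operator among $p$-dimensional models. The only freedom left is one common change of latent coordinates and a finite group of latent symmetries. When that group is trivial, as it is for generic cumulants, the Oracle adds nothing to the data.

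We then price the Oracle in an event-related-potential subclass with generic cumulants. Given the operators, $\lceil p/d\rceil$ labeled subjects determine the target Bayes rule. Without them, the worst-case number for fixed $d\ge2$ and $p\to\infty$ is
$$\exp\Big[(1+o(1))\,(1-1/d)\,(d\cdot d!\,p)^{1/d}\log p\Big].$$
It is polynomial in $p$ exactly when $d\ge p^{\Omega(1)}$. These thresholds concern exact identification, and we give no efficient algorithm.

## 1 Introduction

Calibration-free EEG decoding must infer the labels of a new subject from that subject's unlabeled recordings and from data on other people. Anonymous (2027) studies this task under an Oracle that reveals how every latent component reaches the sensors. Even then, two compatible models can have opposite target Bayes rules, because the sensors aggregate latent activity many-to-one.

A real learner has no such Oracle, and its position looks much worse. It does not know the latent law, and each new subject brings $dp$ unknown operator entries. If $2d\le p$, two generic subjects do not observe even one latent direction in common. Neither recording is then a transformation of the other. What the learner does have is a large pool of subjects. This leads to our question: *can other subjects' recordings take the place of the Oracle, and how many are needed?*

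We give three answers, for $d\ge 2$ sensors, almost all operators, and latent laws that satisfy a cumulant condition (Assumption 1).

1. If the latent law is known, the unlabeled target law determines the target operator up to a finite group of linear symmetries. Aggregation creates no further ambiguity about the operator (Section 3).
2. If only the latent dimension is known, finitely many unlabeled subjects give the same conclusion for all operators at once, up to a common change of coordinates. For asymmetric laws this reconstructs the Oracle (Section 4).
3. In an event-related-potential (ERP) subclass with generic cumulants, we bound the number of subjects needed from both sides. For fixed $d$, the logarithms of the two bounds are asymptotically equal. With two sensors the answer is $p^{(1+o(1))\sqrt p}$, against $\lceil p/2\rceil$ with the Oracle (Section 5).

Both positive results use one mechanism. Two explanations of the same recording match the latent directions of one model with those of the other. A dimension count shows that each direction has only finitely many partners. A second sensor makes the matching additive, and this forces it to be linear on the whole latent space.

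## 2 Related Work

Gulrajani & Hashimoto (2022) relate the identifiability of a linear map between two domains to the asymmetry of their distributions. Theorem 1 carries their principle to operators that discard latent dimensions. Kong et al. (2022) and Ng et al. (2025) allow nonlinear mixing but require invertibility, a restriction emphasized by Anonymous (2027). Results for unpaired linear domains assume injective mixing (Sturma et al., 2023; Timilsina et al., 2024). Xu et al. (2026) allow dependent components, with one mixing matrix and domain-specific rescalings.

Non-injective mixing is understood when the latent coordinates are independent (Eriksson & Koivunen, 2004; Wang & Seigal, 2024), and for learning signal sets from known operators (Tachella et al., 2022). Our closest mathematical precedent is tomography with unknown views. Basu & Bresler (2000) recover the angles of planar projections from moment consistency. Common-line methods orient planar views of a three-dimensional object (Van Heel, 1987), and Panaretos (2009) treats uniformly random rotations. We also use moment consistency. We are not aware of an earlier uniqueness theorem or subject threshold for unrestricted $d\times p$ operators in arbitrary codimension.

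Two proof ideas are borrowed. Lemma A.1 is a form of the Pexider equation, close to Ziegler's (2006) lemma on generic types. The count showing that one subject is generic for a competing model follows work on multi-experiment identifiability (Sontag, 2002; Ovchinnikov et al., 2022). We also apply theorems of Hochster & Laksov (1987) and Green (1989), stated in Appendix A.1.

## 3 Latent Symmetry and Operator Identifiability

**Problem setup.** A model consists of a law of $(J,Y)$, with $J\in\mathbb R^p$ and $Y$ in a finite set, together with subjects $e=0,\dots,m$ whose observations are
$$X_e=L_eJ+\xi_e,\qquad L_e\in\mathbb R^{d\times p}.\tag{1}$$
The background $\xi_e$ is Gaussian, possibly degenerate, and independent of $(J,Y)$. Its mean and covariance may depend on $e$. Subject $0$ is the target.

The learner sees the law of $X_e$ for an unlabeled subject, and the law of $(X_e,Y)$ for a labeled one. Trials are not paired across subjects. A *compatible model* is any model (1), of latent dimension at most $p$, that reproduces these laws. Some dimension bound is necessary, since dimension $(m+1)d$ would give every subject private coordinates.

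The additive model of Anonymous (2027) has this form, with $J=(J_1,J_2)$ and the component-specific maps as the column blocks of $L_e$. Here the *Oracle* is the list of all $L_e$.

### 3.1 Cumulant Conditions

Let $\kappa_j(u)$ be the $j$-th cumulant of $u^\top J$. It is a form of degree $j$ in $u$. For $j\ge3$, the $j$-th cumulant of $t^\top X_e$ is $\kappa_j(L_e^\top t)$, whatever the background.

**Definition 1.** *Let $J$ have finite moments of order $n\ge3$.*

- *$J$ is **$(n,s)$-regular** if the map $L\mapsto(\kappa_j\circ L^\top)_{3\le j\le n}$ on $s\times p$ matrices has Jacobian rank $sp$ at some point.*
- *$J$ is **generic to order $n$** if the coefficients of $\kappa_3,\dots,\kappa_n$ are algebraically independent over $\mathbb Q$. This excludes a Lebesgue-null set of coefficients.*
- *The **symmetry group** $\mathcal G_n$ consists of all $g\in GL_p(\mathbb R)$ for which $gJ$ and $J$ have the same cumulants of orders $3,\dots,n$.*

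A subject shows $D_j=\binom{d+j-1}{j}$ cumulants of order $j$, and each hidden latent dimension contributes $d$ unknown operator entries. For $d<p$, these counts balance at the order
$$k=k(p,d):=\min\Big\{k\ge3:\ \sum_{j=3}^k\lceil D_j/d\rceil\ge p-d\Big\}.\tag{2}$$

**Assumption 1 (Cumulant condition of order $n$).** *We have $d\ge2$, and at least one of the following holds.*

*(a) $J$ is $(n,d-1)$-regular.*

*(b) $d<p$, $n=k(p,d)+3$, and $J$ is generic to order $n$.*

### 3.2 The Target Operator under a Known Latent Law

**Theorem 1 (Identifiability up to symmetry).** *Under Assumption 1, $\mathcal G_n$ is finite, and in case (b) it is trivial. For Lebesgue-almost every $L$, the following holds. If $LJ+\xi$ and $L'J+\xi'$ have the same cumulants of orders $3,\dots,n$, for any $L'$ and any Gaussian backgrounds, then $L'=Lg$ for some $g\in\mathcal G_n$.*

The operator and the first two observed moments determine the background. A learner who knows the law of $(J,Y)$ therefore faces at most $|\mathcal G_n|$ labeled target laws. The two target laws $\pm\Delta Y+\xi$ in the witness of Anonymous (2027) are related in just this way, with $J=Y$ and $g=-1$.

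The next result gives examples and shows that condition (a) is within one sensor of being necessary.

**Proposition 1 (Scope of regularity).**

*(i) An $(n,s)$-regular law is $(n,s+1)$-regular.*

*(ii) $J$ is $(n,1)$-regular for some $n$ if it has independent non-Gaussian coordinates with all moments finite. The same holds if its support is finite and lies in no affine hyperplane.*

*(iii) Suppose that $J$ has a moment generating function near $0$ and is not $(n,d)$-regular for any $n$. For almost every $L$ and every nondegenerate $\xi$, a continuum of operators reproduces the law of $LJ+\xi$, with suitable Gaussian backgrounds.*

For a law with a moment generating function, let $s_*$ be the least $s$ for which it is $(n,s)$-regular for some $n$, with $s_*=\infty$ if there is none. With $d<s_*$ sensors, operator ambiguity is continuous. With $d>s_*$ sensors, all of it comes from a finite symmetry group.

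## 4 Recovering the Oracle from Unlabeled Subjects

We now withhold the latent law as well. A competing model may choose any latent law and any operators. It need not satisfy Assumption 1.

**Theorem 2 (Recovery of all operators).** *Let Assumption 1 hold, and let $m\ge\binom{p+n}{n}$. For Lebesgue-almost every $(L_0,\dots,L_m)$ and all Gaussian backgrounds, every model compatible with the unlabeled laws has latent dimension $p$, and its operators satisfy*
$$L'_e=L_e\,g_e\,A\qquad(e=0,\dots,m)\tag{3}$$
*for one matrix $A\in GL_p(\mathbb R)$ and elements $g_e\in\mathcal G_n$.*

The matrix $A$ only renames latent coordinates. Since the exceptional set is null, the subjects may be arbitrarily small perturbations of one template head. In case (b), further subjects with prescribed, structured operators can be added to the pool (Remark A.1).

**Corollary 1 (Decisions without the Oracle).** *Let Assumption 1 hold with $\mathcal G_n$ trivial.*

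*(i) In the setting of Theorem 2, label any subset of the source subjects. The set of compatible labeled target laws is the same with and without the Oracle.*

*(ii) Draw the subjects' parameters i.i.d., with $L_e$ absolutely continuous and $\xi_e$ nondegenerate, and label all sources. Select the source whose unlabeled cumulants up to order $n$ are closest to the target's, and use its Bayes rule. The target excess risk tends to zero almost surely as $m\to\infty$.*

By part (i), unknown operators add nothing to attribution ambiguity once the unlabeled pool is large enough. By part (ii), the remaining ambiguity vanishes as labeled subjects accumulate. The identification is also stable under sampling.

**Corollary 2 (Finite samples).** *In the setting of Theorem 2, let $J$ have $2n$ finite moments, and observe $T$ i.i.d. unlabeled trials per subject. Fit latent cumulants and operators to the empirical cumulants of orders $3,\dots,n$ by least squares, over a compact box containing the truth. The fitted operators lie within $O_P(T^{-\alpha})$ of the set (3), for some $\alpha>0$ that depends on the model and the box.*

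## 5 The Price of the Oracle in an ERP Subclass

In the *ERP subclass*, $Y$ is uniform on $\{-1,+1\}$ and
$$J=Yw+Z,$$
where $w\in\mathbb R^p$ and $Z$ is an arbitrary integrable vector independent of $Y$.

With the Oracle, this problem is easy. The identities $\mathbb E[YX_e]=L_ew$ determine $w$ from $\lceil p/d\rceil$ generic labeled sources. Dividing the target characteristic function by $\cos(t^\top L_0w)$ gives that of $L_0Z+\xi_0$ on a dense set. This determines the labeled target law.

For the problem without the Oracle, let $m_*(p,d)$ be the least $m$ with the following property for some order $n$. For every ERP law generic to order $n$, almost all operators and all Gaussian backgrounds, $m$ labeled sources and the unlabeled target determine a target Bayes rule common to all compatible ERP models.

**Theorem 3 (Subject threshold).** *Let $2\le d<p$ and $k=k(p,d)$. Then*
$$\frac1{D_k}\binom{p-d+k}{k}\ \le\ m_*(p,d)\ \le\ \binom{p+k+3}{k+3}.\tag{4}$$
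*For fixed $d$ and $p\to\infty$,*
$$\log m_*(p,d)=(1+o(1))\Big(1-\frac1d\Big)(d\cdot d!\,p)^{1/d}\log p.$$
*For a sequence $d=d(p)$, we have $m_*\le p^{O(1)}$ if and only if $\liminf \log d/\log p>0$.*

The failure below the threshold can be a complete reversal of a nearly perfect decision.

**Proposition 2 (Reversal below the threshold).** *Let $2\le d<p$, $k=k(p,d)$ and $mD_k<\binom{p-d+k}{k}$. Fix $n\ge3$, $\delta\in(0,1/2)$, and an absolutely continuous law for $(L_0,\dots,L_m)$, and take all $\xi_e=0$. There is one ERP latent law, generic to order $n$, for which the following hold with probability at least $1-\delta$ over the operators.*

*(i) The target Bayes risk is at most $\delta$.*

*(ii) Another ERP model has the same labeled source laws and has the two target class-conditional laws exchanged.*

*On this event, every learner has excess risk at least $1/2-\delta$ in one of the two models.*

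The proof separates two ranges of cumulants. Below order $k$, the target shows too few cumulants to fix its operator. From order $k$ onward, the sources leave enough freedom to explain whatever the target shows.

For the $64\times2500$ lead field quoted in Appendix B.2.1 of Anonymous (2027), we have $k=4$. At these dimensions, 40 labeled subjects suffice with the Oracle, while 1.9 million can fail without it.

## 6 Discussion and Conclusion

Invertible mixing is not needed to identify the operators of a transfer problem. Under a cumulant condition, two sensors and finitely many unlabeled subjects recover them up to latent symmetry and a choice of coordinates. Aggregation instead governs how many subjects are needed. In the ERP subclass, this number is polynomial exactly when the sensor count grows as a power of the latent dimension.

The results assume a shared latent law, linear mixing, and Gaussian subject-specific backgrounds. We do not classify the ambiguity of non-generic laws when $d=s_*$. The lower bound is a worst case over generic laws, and its competing model depends on the realized operators. It is therefore not an average-case bound under a prior on latent laws. Explicit sampling rates and efficient algorithms remain open.

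# Appendix: Proofs

## A.1 Notation and Conventions

We write $U=L^\top$ and $\kappa=(\kappa_3,\dots,\kappa_n)$. The symbol $\kappa\circ U$ denotes the tuple of forms $t\mapsto\kappa_j(Ut)$. A competing tuple $\kappa'$ consists of arbitrary complex forms on $\mathbb C^p$ of the same degrees. The space of degree-$j$ forms on $\mathbb C^p$ has dimension $B_j=\binom{p+j-1}{j}$, and $\mathbf e_i$ denotes a coordinate vector.

Fields are countable subfields of $\mathbb C$, and $\overline F$ is the algebraic closure of $F$. Adjoining a form or a matrix means adjoining its coefficients. A tuple is *generic over $F$* if its entries are algebraically independent over $F$. Almost every real tuple has this property.

We use the Jacobian criterion: the transcendence degree of a family of polynomials equals the generic rank of its Jacobian. We also use two theorems about forms.

**(HL)** (Hochster & Laksov, 1987). *For general forms $q_1,\dots,q_s$ of degree $j-1\ge2$ in $t_1,\dots,t_d$, the products $t_iq_a$ span a space of dimension $\min(ds,D_j)$.*

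**(G)** (Green, 1989). *Let a space of degree-$k$ forms have codimension $\sum_{i=1}^k\binom{a_i}{i}$, where $a_k>\dots>a_1\ge0$. Its restriction to a general hyperplane has codimension at most $\sum_i\binom{a_i-1}{i}$.* Here $\binom ai=0$ for $a<i$.

For $a>k$, (G) turns a codimension below $\binom ak$ into a codimension below $\binom{a-1}k$. Applying it $p-d$ times gives the following.

**(G′)** *A space of degree-$k$ forms on $\mathbb C^p$ of codimension below $\binom{p-d+k}{k}$ restricts onto all degree-$k$ forms on a general $d$-dimensional subspace.*

**Consequences of regularity.** Let $\kappa$ be $(n,s)$-regular, and let $F\supseteq\mathbb Q(\kappa,\kappa')$.

**(R1)** *If $V\in\mathbb C^{p\times s}$ is generic over $F$ and $\kappa\circ V=\kappa'\circ V'$, then $V'$ is algebraic over $F(V)$.*

By the Jacobian criterion, $V$ is algebraic over $F(\kappa\circ V)\subseteq F(V')$. So $F(V,V')$ has transcendence degree at most $ps$ over $F$, and $F(V)$ already attains this value.

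**(R2)** *If $\partial_v\kappa_j=0$ for all $j$, then $v=0$.*

Otherwise, adding multiples of $v$ to a column of $V$ would leave $\kappa\circ V$ unchanged, and the Jacobian would never have full rank.

**(R3)** *Only finitely many complex matrices $g$ satisfy $\kappa\circ g=\kappa$.*

Given infinitely many, choose $V$ generic over $\mathbb Q(\kappa)$ and a countably infinite set of them. The corresponding matrices $gV$ are distinct points of the variety $\{V':\kappa\circ V'=\kappa\circ V\}$. By (R1), every complex point of this variety is algebraic over $\mathbb Q(\kappa,V)$. The variety is therefore countable, hence finite, which is a contradiction.

## A.2 Rigidity of Cumulant Forms

Call $\kappa$ **rigid** if the following holds for every $\kappa'$, with $F=\mathbb Q(\kappa,\kappa')$. Whenever $U\in\mathbb C^{p\times d}$ is generic over $F$ and $\kappa\circ U=\kappa'\circ U'$, there is $g\in GL_p(\overline F)$ with
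$$U'=gU,\qquad \kappa'\circ g=\kappa.\tag{5}$$

If $\kappa,\kappa',U,U'$ are real, then so is $g$. Indeed, its complex conjugate $g^*$ also has entries in $\overline F$, and $(g-g^*)U=0$ forces $g=g^*$ because $U$ is generic.

**Lemma A.1 (Linearity).** *Let $d\ge2$, let $\kappa$ satisfy (R2), let $U$ be generic over $F=\mathbb Q(\kappa,\kappa')$, and let $\kappa\circ U=\kappa'\circ U'$. Suppose that*
$$U't\ \text{ is algebraic over }F(Ut)\quad\text{for every nonzero }t\in\mathbb Q^d.\tag{6}$$
*Then (5) holds for some $g\in GL_p(\overline F)$.*

*Proof.* The partial derivatives with respect to the entries of $U$ extend uniquely to $\overline{F(U)}$. Let $\mathrm d$ be the resulting differential. Its kernel is $\overline F$.

Differentiating minimal polynomials in (6) gives
$$\mathrm d(U't)=g_t\,\mathrm d(Ut),$$
where the $p\times p$ matrix $g_t$ is algebraic over $F(Ut)$. Let $u_i,u_i'$ be the columns of $U,U'$. For $i\ge2$, additivity gives
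$$g_{\mathbf e_1+\mathbf e_i}(\mathrm du_1+\mathrm du_i)=g_{\mathbf e_1}\mathrm du_1+g_{\mathbf e_i}\mathrm du_i .$$
The entries of $\mathrm dU$ are linearly independent, so all $g_{\mathbf e_i}$ equal one matrix $g$.

This matrix is algebraic over both $F(u_1)$ and $F(u_2)$, so $\mathrm dg=0$. Hence $g$ and $c_i=u_i'-gu_i$ have entries in $\overline F$.

Since $u_i$ is generic over $\overline F$, the equation $\kappa_j(u)=\kappa'_j(gu+c_i)$ holds identically in $u$. Its part of degree $j$ gives $\kappa_j=\kappa_j'\circ g$, so $g$ is invertible by (R2). The equation now reads $\kappa_j(u)=\kappa_j(u+g^{-1}c_i)$. Its part of degree $j-1$, together with (R2), gives $c_i=0$. □

**Lemma A.2 (One spare sensor).** *If $d\ge2$ and $\kappa$ is $(n,d-1)$-regular, then $\kappa$ is rigid.*

*Proof.* Extend a nonzero $t=t_1\in\mathbb Q^d$ to a rational basis $t_1,\dots,t_d$. The vectors $Ut_1,\dots,Ut_d$ are jointly generic over $F$. Let $V_i$ have columns $Ut_l$ for $l\ne i$, and define $V_i'$ in the same way.

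By (R1), $V_i'$ is algebraic over $F(V_i)$. For each $i\ge2$, the vector $U't$ is a column of $V_i'$, so its derivatives with respect to $Ut_i$ vanish. It is therefore algebraic over $F(Ut)$. This is (6), and Lemma A.1 applies. □

**Lemma A.3 (Dependent forms).** *If a space $E$ of degree-$j$ forms on $\mathbb C^p$ has generic Jacobian rank below $p$, then $\dim E\le B_j-B_{j-1}$.*

*Proof.* Assume $E\neq0$, and let $\Psi$ be the polynomial map given by a basis of $E$. Choose a point $x$ at which $\Psi(x)\ne0$ and the Jacobian rank is maximal. Let $v\neq0$ lie in the kernel of the Jacobian at $x$. By Euler's identity, $v$ is not a multiple of $x$. Choose a linear hyperplane $H$ that contains $x$ but not $v$.

The restriction $\Psi|_H$ has the same rank at $x$ as $\Psi$. Hence $\Psi(H)$ is Zariski dense in the irreducible variety $\overline{\Psi(\mathbb C^p)}$. A form of $E$ that vanishes on $H$ therefore vanishes everywhere. So $E$ embeds in the degree-$j$ forms on $H$, a space of dimension $B_j-B_{j-1}$. □

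**Lemma A.4 (Generic forms).** *Let $2\le d<p$ and $n=k(p,d)+3$. If $\kappa$ is generic over $\mathbb Q$, then $\kappa$ is $(n,d)$-regular and rigid, and $\kappa\circ g=\kappa$ implies $g=I$.*

*Proof.* Put $\ell=k+1$, so that $n=\ell+2$. Every term in (2) is at least $1$, so $\ell\le p-d+3\le p+1$.

**Step 1: Regularity at order $\ell$.** The difference $D_{j+1}-D_j$ counts the monomials of degree $j+1$ in $d-1$ variables, so it is at least $d-1$. Thus $\lfloor D_{j+1}/d\rfloor\ge\lceil D_j/d\rceil$. By (2), we can partition $\{d+1,\dots,p\}$ into possibly empty sets $A_4,\dots,A_\ell$ with $d|A_j|\le D_j$.

Consider the special forms
$$f_3=\sum_{i\le d}x_i^3,\qquad f_j=\sum_{a\in A_j}x_a\,q_a(x_1,\dots,x_d)\quad(4\le j\le \ell),$$
where $q_a$ is general of degree $j-1$ for $a\in A_j$. Let $U_*$ be the $p\times d$ matrix with top block $I_d$ and all other rows zero. At $U_*$, a variation $\dot U$ changes $f_3\circ U$ and $f_j\circ U$ by
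$$3\sum_{i\le d}t_i^2(\dot Ut)_i\qquad\text{and}\qquad\sum_{a\in A_j}(\dot Ut)_a\,q_a(t).\tag{7}$$

Suppose that all these expressions vanish. The monomials $t_i^2t_l$ are distinct, so the first $d$ rows of $\dot U$ vanish. The other rows vanish by (HL). Hence some maximal minor of the Jacobian is a nonzero integer polynomial in the forms and $U$. It follows that the generic tuple $\kappa_{\le\ell}$ is $(\ell,d)$-regular.

**Step 2: The low orders determine the matching.** Take $\kappa',F,U,U'$ as in the definition of rigidity, and let $F_0=\overline{\mathbb Q(\kappa_{\le\ell},\kappa'_{\le\ell})}$. By Step 1 and (R1), $U'$ is algebraic over $F_0(U)$. Since $U$ is generic over $\overline F$, the fields $F_0(U,U')$ and $\overline F$ are algebraically independent over $F_0$.

Fix a nonzero $t\in\mathbb Q^d$, and put $(u,u')=(Ut,U't)$. Let $W\subseteq\mathbb C^{2p}$ be the smallest variety defined over $F_0$ that contains this point. It is absolutely irreducible because $F_0$ is algebraically closed. The point has the same transcendence degree over $F_0$ and over $\overline F$. So $W$ is also the smallest variety over $\overline F$ that contains it. In particular, $\kappa_j(x)=\kappa'_j(x')$ on all of $W$ for $j=\ell+1,\ell+2$.

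For these two degrees, let $E_j$ be the space of degree-$j$ forms $h$ such that $h(x)=h'(x')$ on $W$ for some degree-$j$ form $h'$. This linear space is defined over $F_0$ and contains $\kappa_j$.

**Step 3: The two highest orders make the matching finite.** Suppose that $u$ is not algebraic over $F_0(u')$. A basis of $E_j$ over $F_0$, evaluated at $u$, takes values in $F_0(u')$. By the Jacobian criterion, $E_j$ has generic Jacobian rank below $p$. Lemma A.3 gives
$$\operatorname{trdeg}(\kappa_{\ell+1},\kappa_{\ell+2}/F_0)\le B_{\ell+1}+B_{\ell+2}-(B_\ell+B_{\ell+1}).$$
These two forms are generic over $\mathbb Q(\kappa_{\le\ell})$. Adjoining $\kappa'_{\le\ell}$ lowers their transcendence degree by at most $B_3+\dots+B_\ell$. Therefore
$$B_{\ell+1}\le\sum_{j=3}^{\ell-1}B_j<\binom{p+\ell-1}{\ell-1}=B_{\ell+1}\,\frac{\ell(\ell+1)}{p(p+\ell)}.$$
The last fraction is at most $1$ for $p\ge3$ and $\ell\le p+1$, a contradiction.

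So $u$ is algebraic over $F_0(u')$. As $u$ has transcendence degree $p$, the vector $u'$ is in turn algebraic over $F_0(u)$. This proves (6), and Lemma A.1 gives rigidity.

**Step 4: Symmetries.** Let $\kappa\circ g=\kappa$. By (R3) for $\kappa_{\le\ell}$, the matrix $g$ is algebraic over $\mathbb Q(\kappa_{\le\ell})$. It fixes two forms that are generic over this field, so it fixes every form of degree $\ell+1$ or $\ell+2$. Apply this to $\lambda^{\ell+1}$ and $\lambda^{\ell+2}$ for each linear form $\lambda$. We obtain $\lambda\circ g=\lambda$, so $g=I$. □

## A.3 Proofs of Theorems 1 and 2

Under Assumption 1, $\kappa$ is rigid by Lemma A.2 or Lemma A.4. Note that a real matrix $g$ lies in $\mathcal G_n$ exactly when $\kappa\circ g^\top=\kappa$.

**Proof of Theorem 1.** The claims about $\mathcal G_n$ follow from (R3) and Lemma A.4. Almost every $U=L^\top$ is generic over $\mathbb Q(\kappa)$. Apply rigidity with $\kappa'=\kappa$, and transpose. □

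**Proof of Theorem 2.** We may assume that $(U_0,\dots,U_m)$ is generic over $\mathbb Q(\kappa)$.

**Step 1: Reduction to forms.** Pad the competing model with zero coordinates to reach dimension $p$. Project its latent vector $J'$ orthogonally onto the span of the rows of its operators. Neither change affects any observation. Each $L_e'J'$ has $n$ finite moments because $X_e$ does, so $J'$ now has them too. Its cumulant forms satisfy
$$\kappa\circ U_e=\kappa'\circ U_e'\qquad(e=0,\dots,m).\tag{8}$$
From here on, we use only that $\kappa'$ and the $U_e'$ form a real solution of (8).

**Step 2: One subject is generic for the competitor.** The tuple $\kappa'$ has $B_3+\dots+B_n<\binom{p+n}n\le m$ coefficients. So the operators have transcendence degree greater than $(m+1)dp-m$ over $F=\mathbb Q(\kappa,\kappa')$. If no $U_e$ were generic over $F$, that degree would be at most $(m+1)(dp-1)$, which is smaller.

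Hence some $U_e$ is generic over $F$. Rigidity gives a real invertible matrix $h$ with $\kappa'\circ h=\kappa$. By (R2), $\kappa'$ depends on all $p$ coordinates, so no padding occurred.

**Step 3: All subjects.** Equation (8) becomes $\kappa\circ U_e=\kappa\circ(h^{-1}U'_e)$. Every $U_e$ is generic over $\mathbb Q(\kappa)$. Rigidity, applied with $\kappa$ as its own competitor, gives $h^{-1}U_e'=g_e^\top U_e$ with $g_e\in\mathcal G_n$. Transposing gives (3) with $A=h^\top$. □

**Remark A.1 (Prescribed operators).** In case (b), add a subject with any fixed operator $U^\top$ of rank $d$, and suppose that $\kappa$ is generic over $\mathbb Q(U)$. Then (3) holds for this subject too.

To see this, choose a $p\times p$ matrix $M$ generic over $\mathbb Q(\kappa,U)$. The pair $(\kappa\circ M^{-1},MU)$ is generic over $\mathbb Q$. By Lemma A.4, $\kappa\circ U=\kappa\circ U''$ implies $MU''=MU$. This is all that Step 3 requires.

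## A.4 Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** (i) At a general matrix with $s+1$ rows, the Jacobian for each $s$-row submatrix is injective. A kernel vector of the full Jacobian must therefore vanish on every row.

(ii) By Marcinkiewicz's theorem, a non-Gaussian variable with all moments finite has infinitely many nonzero cumulants. For independent coordinates, write $\kappa_j(u)=\sum_ac_{j,a}u_a^j$. Choose distinct orders $j_1,\dots,j_p\ge3$ with $c_{j_a,a}\ne0$. In the Jacobian determinant of $(\kappa_{j_1},\dots,\kappa_{j_p})$, different permutations give different monomials. The identity permutation gives a nonzero one.

For finite support $\{x_i\}$ with weights $\pi_i$, choose $u$ with the values $u^\top x_i$ distinct. Suppose that $\partial_v\kappa_j(u)=0$ for all $j\ge3$. Then
$$\tau\mapsto\frac{\sum_i\pi_i\,(v^\top x_i)\,e^{\tau u^\top x_i}}{\sum_i\pi_i\,e^{\tau u^\top x_i}}$$
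is affine on $\mathbb R$. It is also bounded, so it equals a constant $c$. Linear independence of the exponentials gives $v^\top x_i=c$ for all $i$, hence $v=0$. Finitely many of the gradients $\nabla\kappa_j(u)$ therefore span $\mathbb R^p$.

(iii) The generic Jacobian rank is nondecreasing in $n$, so it reaches a maximum $\rho<dp$ at some $n_0$. Consider the open set of full measure where the rank at order $n_0$ is $\rho$. On this set, the Jacobians at all higher orders have the same kernel. Each such $L$ thus lies on a connected manifold of dimension $dp-\rho>0$ along which all cumulants of order at least $3$ are constant.

Near $L$, we can adjust the nondegenerate Gaussian background to preserve the mean and covariance too. The moment generating functions then agree. □

**Proof of Corollary 1.** (i) By Theorem 2, a compatible model has $L_e'=L_eA$. Replacing $J'$ by $AJ'$ gives a model with the true operators and the same labeled laws.

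(ii) Almost surely, the target's cumulant vector lies in the support of its distribution. The cumulants of the selected source therefore converge to it. By (R2), $\operatorname{Cov}(J)$ is positive definite. Since $L_e\operatorname{Cov}(J)L_e^\top\preceq\operatorname{Cov}(X_e)$, the selected operators stay bounded, and so do the selected background parameters.

By Theorem 1, every limit point has operator $L_0$. Matching the first two moments shows that it also has the target's background. That background is nondegenerate, so the conditional laws given $(J,Y)$ converge in total variation. By dominated convergence, so do the labeled laws. The excess risk is at most twice their total variation distance. □

**Proof of Corollary 2.** The empirical cumulants have error $O_P(T^{-1/2})$. The truth is feasible, so the fitted point satisfies (8) with residual $O_P(T^{-1/2})$. Łojasiewicz's inequality states that, on a compact set, the distance to the real zero set of a polynomial system is at most a constant times a positive power of the residual. By Section A.3, every real zero satisfies (3). □

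## A.5 Proof of Proposition 2

Increasing $n$ only strengthens the claim, so take $n$ even and greater than $k$.

**Step 1: A family of ERP laws.** For a real polynomial $f=f_3+\dots+f_n$ on $\mathbb R^p$, with $f_j$ homogeneous of degree $j$, put $H_f=e^{-\nabla^2/2}f$. If $\varphi$ is the standard Gaussian density, then
$$\int e^{u^\top x}(1+H_f(x))\varphi(x)\,dx=e^{|u|^2/2}(1+f(u)).$$
Let $\mathcal O$ be the set of $f$ with $\inf_x(1+H_f(x))/(1+|x|^n)>0$. It is open, and it contains $\eta|x|^n$ for small $\eta>0$.

For $f\in\mathcal O$, let $Z_f$ have density $(1+H_f)\varphi$. It has mean zero and identity covariance. Set $J=\Delta Y\mathbf e_p+Z_f$, where $\Delta$ is a positive integer. Given $Y=y$, a subject with operator $U^\top$ has moment generating function
$$\exp\big(y\Delta\,\mathbf e_p^\top Ut+|Ut|^2/2\big)\,\big(1+f(Ut)\big).\tag{9}$$

Each $\kappa_j$ equals $f_j$ plus a polynomial expression over $\mathbb Q$ in the lower $f_i$ and the coordinates. Hence $J$ is generic to order $n$ whenever $f$ is generic over $\mathbb Q$.

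**Step 2: A symmetric base point.** By the minimality of $k$ in (2), there are disjoint sets $A_j\subseteq\{d+1,\dots,p-1\}$ of sizes $\lceil D_j/d\rceil$, for $3\le j<k$. Take general real forms $q_a$ of degree $j-1$ for $a\in A_j$. For small $\varepsilon>0$,
$$f^0=\eta|x|^n+\varepsilon\sum_{3\le j<k}\ \sum_{a\in A_j}x_a\,q_a(x_1,\dots,x_d)$$
lies in $\mathcal O$. It is invariant under the reflection $R=\operatorname{diag}(1,\dots,1,-1)$. Define
$$\Psi_f(U)=\big(\mathbf e_p^\top U,\ U^\top U,\ (f_j\circ U)_{3\le j<k}\big),$$
where the second entry ranges over symmetric matrices.

The map $\Psi_{f^0}$ is a submersion at the matrix $U_*$ of Lemma A.4. Indeed, row $p$ of $\dot U$ controls the first entry, and the first $d$ rows control the second. By (7) and (HL), the rows in $A_j$ control the entry of degree $j$. To first order, each group of rows affects only its own entry. So $\Psi_{f^0}$ is a submersion almost everywhere.

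**Step 3: Forms invisible to all sources.** Let $I_j$ be the space of real degree-$j$ forms $h$ with $h\circ U_e=0$ for $e=1,\dots,m$. The codimension of $I_k$ is at most $mD_k<\binom{p-d+k}k$.

By (G′), for almost every $U$, the map $h\mapsto h\circ U$ sends $I_k$ onto all degree-$k$ forms in $t$. Multiplying by forms of degree $j-k$ gives the same property for every $I_j$ with $j\ge k$.

By Fubini's theorem, for almost every $(U_0,\dots,U_m)$, the matrix $RU_0$ has both this property and the submersion property of Step 2. Fix such a tuple.

**Step 4: The competing model.** Consider the following equation in $U'$:
$$\Psi_f(U')=\big(-\mathbf e_p^\top U_0,\ U_0^\top U_0,\ (f_j\circ U_0)_{3\le j<k}\big).\tag{10}$$
For $f=f^0$, it is solved by $U'=RU_0$. By the implicit function theorem, it has a solution for every $f$ near $f^0$, with $U'\to RU_0$ as $f\to f^0$.

Surjectivity is an open condition. For $k\le j\le n$, we can therefore choose $h_j\in I_j$ of least norm such that
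$$h_j\circ U'=f_j\circ U_0-f_j\circ U'.$$
The right side tends to $0$ as $f\to f^0$, because $f^0\circ R=f^0$. Hence $h_j\to0$, and $f'=f+\sum_{j=k}^nh_j$ lies in $\mathcal O$ for $f$ close enough to $f^0$. By construction,
$$f'\circ U_e=f\circ U_e\quad(1\le e\le m),\qquad f'\circ U'=f\circ U_0.\tag{11}$$

Give the competing model the latent vector $\Delta Y\mathbf e_p+Z_{f'}$, the same source operators, and the target operator $U'^\top$. By (9)–(11), its labeled source laws are unchanged and its two target class-conditional laws are exchanged.

**Step 5: One law for most operators.** Let $\Omega_i$ be the set of operator tuples for which (10) and (11) have a solution $(U',f')$, with $f'\in\mathcal O$, for every $f$ within distance $1/i$ of $f^0$. These sets are semialgebraic, hence measurable. By Step 4, they increase to a set of full measure.

Choose $i$ so that $\Omega_i$ has probability at least $1-\delta/2$. Then choose $f\in\mathcal O$ generic over $\mathbb Q$ and within $1/i$ of $f^0$. This gives (ii) on $\Omega_i$, for every $\Delta$.

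The vector $a=L_0\mathbf e_p$ is nonzero almost surely. By Chebyshev's inequality, the rule $\operatorname{sign}(a^\top x)$ has risk at most $\|L_0\|_{\mathrm{op}}^2/(\Delta^2|a|^2)$. For large $\Delta$, this is at most $\delta$ with probability at least $1-\delta/2$, which gives (i).

Finally, the two models supply identical data and have equal Bayes risks. The two target risks of any classifier sum to $1$. Every learner, randomized or not, therefore has expected excess risk at least $1/2-\delta$ in one of them. □

## A.6 Proof of Theorem 3

**The two bounds.** Proposition 2 gives the lower bound in (4).

For the upper bound, take $n=k+3$ and $m=\binom{p+n}n$. By Theorem 2 and Lemma A.4, a compatible ERP model has $L_e'=L_eA$ for all $e$. The labeled sources give $L_eAw'=L_ew$ for $e\ge1$. Their rows span $\mathbb R^p$, so $Aw'=w$ and $L_0'w'=L_0w$. Dividing the target characteristic function by $\cos(t^\top L_0w)$, as in Section 5, shows that the two labeled target laws coincide.

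**Fixed $d\ge2$.** The sum in (2) equals $(1+o(1))\,k^d/(d\cdot d!)$. Hence $k=(1+o(1))(d\cdot d!\,p)^{1/d}$. Both sides of (4) have logarithm
$$(1+o(1))\,k\log(p/k)=(1+o(1))(1-1/d)\,k\log p.$$

**Growing $d$.** Suppose that $d\ge p^\alpha$ for some $\alpha>0$ and all large $p$. Fix $j\ge3$ with $\alpha(j-1)>1$. Then $D_j/d\ge d^{j-1}/j!\ge p$ for large $p$. So $k\le j$, and the upper bound in (4) is polynomial.

Conversely, suppose that $d=p^{o(1)}$ along a subsequence. The sum in (2) is at most $kd^k$, so $k\to\infty$ along that subsequence. The lower bound in (4) equals
$$\prod_{i=1}^k\frac{p-d+i}{d-1+i}.$$
For large $p$, every factor is at least $1$, and each factor with fixed $i$ equals $p^{1-o(1)}$. The product therefore exceeds every fixed power of $p$. □
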